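# Large Deviations of the Distortion Redundancy in Zero-Delay Coding of Individual Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized zero-delay code of rate $\log M$ can asymptotically match, in expectation, the squared distortion of the best $M$-level scalar quantizer on every sequence in $[0,1]$. We ask how unlikely it can make a failure to do so. Let $\Delta_n$ be the realized distortion redundancy after $n$ symbols. For every fixed $M\ge2$ and $s>0$, we give a single-letter variational formula for the smallest exponential growth rate of the worst-case moment $Ee^{sn\Delta_n}$ among codes with common randomization. The formula decides which convex exponents for $\Pr\{\Delta_n\ge t\}$ one code can attain at all thresholds $t$ simultaneously. For $t$ up to a small constant times $M^{-2}$, the best exponent is within absolute constant factors of $M^3t^2+M^6t^3$; the previously known exponent was $2t^2$. Finally, attaining the optimal growth rate of the moment requires a number of common random bits linear in $n$, even with unlimited private randomization.

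**Index Terms:** Lossy source coding, scalar quantization, individual sequences, error exponents, common randomization.

## 1 Introduction

A lossy source code has zero delay if each symbol is encoded and reproduced before the next one arrives. When no probabilistic model of the source is available, such a code can be judged by its distortion redundancy. This is the excess of its distortion over that of the best scalar quantizer of the same rate, chosen in hindsight.

Linder and Lugosi [1] used randomization common to the encoder and decoder to make the expected redundancy $O(n^{-1/5}\log n)$ on all bounded sequences. Weissman and Merhav [2] improved this to $O(n^{-1/3}\log n)$ with randomization at the encoder only. György, Linder, and Lugosi [3] gave efficient implementations and a lower bound of order $n^{-1/2}$, which György and Neu [4] attained up to a logarithmic factor.

A user of the code sees one realization of the distortion, and it may be far from its mean. Linder and Lugosi raised this point in [1, Section 3]. Their Lemma 1 implies that, with independent randomization, the redundancy exceeds $t$ with probability at most $e^{-2nt^2+o(n)}$. High-probability bounds also appear in [2], but we know of no larger exponent and of no converse. For probabilistic sources the analogous question is classical. Marton [5] found the excess distortion exponent of block codes, and Merhav and Kontoyiannis [6] treated zero-delay codes with finite memory. Both consider memoryless sources and a fixed distortion level, whereas here the sequence is arbitrary and the level depends on it.

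In this paper we ask which exponential bounds can replace that lemma. Section 2 determines the optimal exponential moments of the redundancy, and from them all attainable convex tail exponents. It also shows that the constant 2 can be replaced by one of order $M^3$, and that the best exponent changes from quadratic to cubic in $t$ at $t\approx M^{-3}$. For a code tuned to a single threshold $t$, we determine the best exponent only up to constant factors. Section 3 shows that common randomization, which is unnecessary for vanishing expected redundancy [2], is necessary for the optimal moments.

Our code takes from [1] the periodic transmission of histograms and the use of doubling segments. Its analysis is an approachability argument in the sense of Blackwell [7], with the exponential weighting of Vovk [8]. The additional ingredients are that the weights range over values of $s$ as well as quantizers, and that they respond to the distortion actually incurred.

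## 2 Problem Formulation and Results

Fix $M\ge2$. A zero-delay sequential code of rate $\log M$ consists of measurable maps that produce, from a source sequence $x_1,x_2,\ldots\in[0,1]$, channel symbols and reproductions
$$y_i=f_i(x^i,U)\in\{1,\ldots,M\},\qquad \hat x_i=g_i(y^i,U)\in[0,1].$$
The common randomization $U$ is uniform on $[0,1]$, so both ends can extract from it any number of independent random variables. This is the model of [1] with $U_1=U_2=\cdots$. The source sequence does not depend on $U$.

A *codebook* is a vector $c\in[0,1]^M$, and a *mixture* $w$ is a probability measure on codebooks. Put
$$\ell_c(x)=\min_j(x-c_j)^2,\qquad \ell_w(x)=\int\ell_c(x)\,w(dc).$$
The realized redundancy and its worst-case tail are
$$\Delta_n(x^n)=\frac1n\sum_{i=1}^n(x_i-\hat x_i)^2-\min_c\frac1n\sum_{i=1}^n\ell_c(x_i),\qquad p_n(t)=\sup_{x^n}\Pr\{\Delta_n(x^n)\ge t\}.$$
For $s\ge0$ define
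$$\Lambda(s)=\max_{P,\,w}\ \min_c\ \ln E_P\,e^{s(\ell_c(X)-\ell_w(X))},\tag{1}$$
where $P$ ranges over probability measures on $[0,1]$.

The extrema are attained, since the expectation is jointly continuous and the three domains are compact (weakly, for $P$ and $w$). Taking $P$ to be a point mass and $w$ a codebook containing that point shows that $\Lambda\ge0$. Since $|\ell_c-\ell_w|\le1$, the function $\Lambda$ is 1-Lipschitz. When $w$ is fixed we write $\xi_c=\ell_c-\ell_w$. Relative entropy, in nats, is denoted by $\mathrm{KL}$.

**Theorem 1** *Let $M\ge2$.*

*(a) Every code satisfies $\sup_{x^n}Ee^{sn\Delta_n(x^n)}\ge e^{n\Lambda(s)}$ for all $n\ge1$ and $s\ge0$.*

*(b) If $\Gamma:[0,\infty)\to\mathbb R$ is convex and $\Gamma\ge\Lambda$, there is a single code such that, for every $s\ge0$,*
$$\ln\sup_{x^n}Ee^{sn\Delta_n(x^n)}\le n\Gamma(s)+O(n^{3/4}\ln^2n).$$
*The implied constant depends on $M$, $\Gamma$, and $s$.*

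For any code, $\limsup_n n^{-1}\ln\sup_{x^n}Ee^{sn\Delta_n}$ is convex in $s$, so nothing is lost by requiring $\Gamma$ to be convex. We do not know whether $\Lambda$ itself is convex, that is, whether one code is optimal for all $s$.

**Corollary 1** *(i) For every $s\ge0$,*
$$\lim_{n\to\infty}\ \inf_{\text{codes}}\ \frac1n\ln\sup_{x^n}Ee^{sn\Delta_n(x^n)}=\Lambda(s).$$

*(ii) Let $\mathcal E:[0,1]\to[0,\infty)$ be continuous and convex, with $\mathcal E(0)=0$. A code satisfying $\limsup_n n^{-1}\ln p_n(t)\le-\mathcal E(t)$ for all $t\in[0,1]$ exists if and only if*
$$\max_{0\le t\le1}\,\bigl(st-\mathcal E(t)\bigr)\ge\Lambda(s)\quad\text{for all }s\ge0.$$

The next theorem gives the size of these quantities, uniformly in the rate.

**Theorem 2** *There are absolute constants $\alpha_1,\alpha_2>0$ such that the following hold for every $M\ge2$.*

*(a) For all $s\ge0$,*
$$\alpha_1\,\frac{\min\{s^2,s^{3/2},Ms\}}{M^3}\le\Lambda(s)\le240\,\frac{\min\{s^2,s^{3/2},Ms\}}{M^3}.$$

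*(b) There is a code such that, for all $t>0$,*
$$\limsup_{n\to\infty}\frac1n\ln p_n(t)\le-\alpha_1(M^3t^2+M^6t^3).$$

*(c) If $0<t\le1/(8640M^2)$, every code, even one redesigned for each $n$ and $t$, satisfies*
$$\liminf_{n\to\infty}\frac1n\ln p_n(t)\ge-\alpha_2(M^3t^2+M^6t^3).$$

The range in (c) has the right order, because the uniform quantizer has $p_n(t)=0$ for $t>1/(4M^2)$.

The direct part of Theorem 1 rests on a code for a fixed horizon and finitely many values of $s$.

**Proposition 1** *Let $\Gamma$ be as in Theorem 1, $\tilde n\ge2$, and $a\ge1$. Let $\mathcal S\subset(0,a]$ be a nonempty set of at most $\tilde n^2$ points on which $\Gamma\le a$. There is a code such that, for all $n\le\tilde n$, $x^n\in[0,1]^n$, and $s\in\mathcal S$,*
$$\ln Ee^{sn\Delta_n(x^n)}\le n\Gamma(s)+Ca\,\tilde n^{3/4}\ln\tilde n,$$
*where $C$ depends only on $M$.*

**Proof of Theorem 1** (a) Let $(P,w)$ attain the maximum in (1), and fix the value of $U$. The $M$ reproductions available at time $i$ form a codebook $c(i)$ determined by $x^{i-1}$. A minimum over codebooks is at most an average over them, so
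$$n\Delta_n(x^n)\ge\sum_{i=1}^n\xi_{c(i)}(x_i).\tag{2}$$
Let $X_1,\ldots,X_n$ be independent with law $P$. Given $X^{i-1}$, the conditional mean of $e^{s\xi_{c(i)}(X_i)}$ is at least $e^{\Lambda(s)}$. Hence $Ee^{sn\Delta_n(X^n)}\ge e^{n\Lambda(s)}$. Averaging over $U$ proves (a).

(b) The case $s=0$ is trivial. Divide time into segments of lengths $2^l$, $l=1,2,\ldots$. On segment $l$ use Proposition 1, with fresh randomization, $\tilde n=2^l$, $a=l$, and
$$\mathcal S_l=\{s\in2^{-l}\mathbb Z:\ 0<s\le l,\ \Gamma(s)\le l\}.$$
If this set is empty, use any code.

Fix $s>0$. For all large $l$, the number $s_l=2^{-l}\lceil2^ls\rceil$ belongs to $\mathcal S_l$. Replacing $s_l$ by $s$ changes each side of the bound in Proposition 1 by $O(1)$, since $|\Delta_n|\le1$ and $\Gamma$ is Lipschitz near $s$. The finitely many earlier segments contribute $O(1)$.

The cumulative redundancy $n\Delta_n$ is at most the sum of the cumulative redundancies of the segments, and these are independent. Their logarithmic moments therefore add. The total error is $O\bigl(\sum_{2^l\le2n}l^2\,2^{3l/4}\bigr)=O(n^{3/4}\ln^2n)$. □

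**Proof of Proposition 1** Let $K=\lceil\tilde n^{1/4}\rceil$, $B=K^2$, $\eta=1/(aK^3)$, and $G=\{0,1/K,\ldots,1\}$. Let $z_i$ be a point of $G$ nearest to $x_i$. Rounding either a source symbol or a codepoint to $G$ changes a squared error by at most $1/K$.

Fix $s\in(0,a]$ and a mixture $w$. By (1) and rounding, for each distribution $P$ on $G$ there is a $c\in G^M$ with $E_Pe^{s(\ell_c-\ell_w)}\le e^{\Lambda(s)+a/K}$. The minimax theorem for finite matrix games then gives a distribution $\pi_{s,w}$ on $G^M$ such that
$$\sum_c\pi_{s,w}(c)\,e^{s(\ell_c(z)-\ell_w(z))}\le e^{\Lambda(s)+a/K}\quad\text{for every }z\in G.\tag{3}$$

*Construction of the code*

Divide time into blocks of length $B$. The code draws a codebook $C_i\in G^M$ at every time $i$. For $(s,c)\in\mathcal S\times G^M$, define the score after $j$ blocks by
$$Y_j(s,c)=\sum_{i\le jB}\Bigl[s\bigl(\ell_{C_i}(z_i)-\ell_c(z_i)\bigr)-\Gamma(s)\Bigr].$$
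Let $q_j$ be the probability distribution on pairs $(s,c)$ proportional to $e^{\eta Y_{j-1}(s,c)}$, and set
$$\bar s_j=\sum_{s,c}s\,q_j(s,c),\qquad w_j(c)=\frac1{\bar s_j}\sum_s s\,q_j(s,c).$$
Within block $j$, the $C_i$ are drawn independently from $\pi_{\bar s_j,w_j}$, using fresh common randomization.

To update the scores, the decoder needs the histogram of the $z_i$ over the preceding block and the sum of the $\ell_{C_i}(z_i)$ over that block. The sum is a multiple of $K^{-2}$ in $[0,B]$. There are thus at most $(B+1)^{K+1}(BK^2+1)$ possible reports, and $b=O(K\ln\tilde n)$ channel symbols suffice to send one. We may assume $b<B$, since otherwise $\tilde n$ is bounded and the proposition holds with a large $C$.

During the first $b$ instants of each block, the encoder sends the report and the decoder outputs $1/2$. After that, both ends know $C_i$. The encoder sends the index of a codepoint of $C_i$ nearest to $z_i$, and the decoder outputs that codepoint.

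*Analysis of the redundancy*

Put $\Psi_j=\eta^{-1}\ln\sum_{s,c}e^{\eta Y_j(s,c)}$. Hoeffding's lemma [9] states that $\ln Ee^V\le EV+r^2/8$ whenever $V$ lies in an interval of length $r$. The increments $Y_j-Y_{j-1}$ lie in $[-2aB,aB]$, so
$$\begin{aligned}\Psi_j-\Psi_{j-1}&\le\sum_{s,c}q_j(s,c)\bigl(Y_j(s,c)-Y_{j-1}(s,c)\bigr)+2\eta a^2B^2\\&\le\sum_{i\in\text{block }j}\Bigl[\bar s_j\bigl(\ell_{C_i}(z_i)-\ell_{w_j}(z_i)\bigr)-\Lambda(\bar s_j)\Bigr]+\frac{2aB}K.\end{aligned}$$
The second step uses $\sum q_j(s,c)\Gamma(s)\ge\Gamma(\bar s_j)\ge\Lambda(\bar s_j)$.

By (3), the conditional mean of $e^{\Psi_j-\Psi_{j-1}}$ given the earlier blocks is at most $e^{3aB/K}$. With $J=\lfloor n/B\rfloor$, this gives
$$\ln Ee^{\Psi_J}\le aK^3\ln\bigl(|\mathcal S|(K+1)^M\bigr)+3an/K.\tag{4}$$

It remains to compare $\Psi_J$ with the true redundancy. Rounding costs at most $3n/K$: the source symbol is rounded in both terms of the redundancy, and the best codebook is rounded once. The reports in complete blocks cost at most $bJ$, and the incomplete block costs at most $B$. Since $\Psi_J\ge Y_J(s,c)$ for every pair,
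$$sn\Delta_n(x^n)\le\Psi_J+n\Gamma(s)+a(3n/K+bJ+B).$$
The last term and the right side of (4) are both $O(a\tilde n^{3/4}\ln\tilde n)$. □

**Proof of Corollary 1** For (i), apply Theorem 1 with $\Gamma(u)=\Lambda(s)+|u-s|$.

For (ii), let $\Gamma(s)=\max_{0\le t\le1}(st-\mathcal E(t))$. The function $\mathcal E$ is continuous, convex, and nondecreasing, so $\sup_{s\ge0}(st-\Gamma(s))=\mathcal E(t)$. If $\Gamma\ge\Lambda$, Theorem 1(b) and Markov's inequality give the required code. Conversely, for every integer $m\ge1$,
$$Ee^{sn\Delta_n}\le1+\sum_{j=0}^{m-1}e^{sn(j+1)/m}p_n(j/m).$$
If the required code exists, Theorem 1(a) therefore gives $\Lambda(s)\le\Gamma(s)+s/m$. Let $m\to\infty$. □

**Proof of Theorem 2** (a) Lemma 1 in the Appendix gives $\Lambda(s)\le240M^{-3}\min\{s^2,s^{3/2}\}$. Taking the uniform quantizer for $c$ in (1) gives $\Lambda(s)\le s/(4M^2)$.

For the lower bound, let $k_0=\max\{1,\lfloor M/3\rfloor\}$, so that $k_0\ge M/5$. Fix an integer $1\le k\le k_0$ and $0<u\le1/2$. Lemma 2 in the Appendix provides a finitely supported $P$, a mixture $w$, and a set $A$ such that, for every codebook $c$,
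$$P(A)\le\frac{27k^3}{M^3},\qquad E_P\xi_c\ge0,\qquad E_P\xi_c+E_P\bigl[|\xi_c|1_A\bigr]\ge\frac k{288M^3}.\tag{5}$$
Put $\sigma=1_A\operatorname{sign}\xi_c$, and let $P_c'$ have density $(1+u\sigma)/(1+uE_P\sigma)$ with respect to $P$. The denominator lies in $[1/2,3/2]$. Using (5), and bounding relative entropy by the $\chi^2$ divergence, we get
$$E_{P_c'}\xi_c\ge\frac{uk}{432M^3},\qquad\mathrm{KL}(P_c'\|P)\le4u^2P(A)\le\frac{108u^2k^3}{M^3}.\tag{6}$$
Jensen's inequality gives $\ln E_Pe^{s\xi_c}\ge sE_{P_c'}\xi_c-\mathrm{KL}(P_c'\|P)$, and hence
$$\Lambda(s)\ge\frac{uk}{M^3}\Bigl(\frac s{432}-108uk^2\Bigr).$$
For $s>0$, choose $u=10^{-5}\min\{1,s\}$ and $k=\min\{k_0,\max\{1,\lfloor\sqrt s\rfloor\}\}$. Then $uk^2\le10^{-5}s$, so $\Lambda(s)\ge suk/(864M^3)$. This proves (a).

(b) Let $\Gamma(s)=240M^{-3}s^2$ for $s\le1$, and $\Gamma(s)=80M^{-3}(4s^{3/2}-1)$ for $s\ge1$. This function is convex and dominates $\Lambda$. It is at most $\beta\min\{s^2,s^{3/2}\}$, where $\beta=320/M^3$. The code of Theorem 1(b) therefore has exponent at least
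$$\sup_{s\ge0}\,\bigl(st-\Gamma(s)\bigr)\ge\max\Bigl\{\frac{t^2}{4\beta},\ \frac{4t^3}{27\beta^2}\Bigr\}.$$

(c) Take $k=\lceil1728M^3t\rceil\le k_0$ and $u=864M^3t/k\le1/2$. The first bound in (6) equals $2t$. The second, which we call $\kappa$, is at most $\alpha_2(M^3t^2+M^6t^3)$.

Fix $U$, and let $T$ be the law of $X^n$ under which $X_i$, given the past, has distribution $P'_{c(i)}$. The variables $\xi_{c(i)}(X_i)$ and $\ln(dP'_{c(i)}/dP)(X_i)$ are bounded in absolute value by $1$ and $\ln3$. Their conditional means are at least $2t$ and at most $\kappa$, respectively.

Fix $\epsilon>0$. By Chebyshev's inequality for martingales, the event
$$\sum_{i=1}^n\xi_{c(i)}(X_i)\ge nt,\qquad\ln\frac{dT}{dP^n}(X^n)\le n(\kappa+\epsilon)$$
has $T$-probability at least $1/2$ for all $n\ge n_0(t,\epsilon)$. Its $P^n$-probability is then at least $\frac12e^{-n(\kappa+\epsilon)}$. Inequality (2) holds for every mixture, so $\Delta_n\ge t$ on this event. Averaging over $U$ gives $p_n(t)\ge\frac12e^{-n(\kappa+\epsilon)}$. □

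## 3 Remarks on the Need for Common Randomization

The code of Theorem 1 makes a common random choice at almost every instant. In view of [2] and [4], one might hope to replace these choices by private ones. The following result shows that this always increases the exponential moments.

**Theorem 3** *For every $M\ge2$ and $s>0$ there is a $\gamma>0$ with the following property. Suppose that $y_i=f_i(x^i,U,V)$ and $\hat x_i=g_i(y^i,U,V')$, where $U,V,V'$ are independent and $U$ takes at most $L$ values. Then, for all $n$,*
$$\sup_{x^n}Ee^{sn\Delta_n(x^n)}\ge L^{-1}e^{n(\Lambda(s)+\gamma)}.$$
*In particular, codes attaining the limit in Corollary 1(i) need $\ln L\ge\gamma n-o(n)$.*

**Proof of Theorem 3** By conditioning on the most probable value of $U$, we may assume $L=1$. The quantity $e^{sn\Delta_n}$ is convex in $\hat x^n$, so averaging the reproductions over $V'$ does not increase its mean. We may thus assume that the decoder is deterministic, with a codebook $c(i)$ at time $i$ that depends only on $y^{i-1}$. The encoder is described by conditional probabilities $\phi_i(y_i\mid x^i,y^{i-1})$.

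Let $(P,w)$ attain the maximum in (1). Then
$$Ee^{sn\Delta_n(x^n)}\ge Z(x^n):=\sum_{y^n}\prod_{i=1}^n\phi_i(y_i\mid x^i,y^{i-1})\,e^{s[(x_i-c_{y_i}(i))^2-\ell_w(x_i)]}.$$

*A single-letter bound*

Let $h>0$ and $p=1+h$. For a probability vector $\phi$ and positive numbers $v_y$, Hölder's inequality gives $\sum_y\phi_y^pv_y\ge(\sum_yv_y^{-1/h})^{-h}$. Consequently,
$$\sum_y\phi_y^p\,e^{ps[(x-c_y)^2-\ell_w(x)]}\ge e^{ps\xi_c(x)}N_{h,c}(x)^{-h},\tag{7}$$
where
$$N_{h,c}(x)=\sum_{y=1}^Me^{-ps[(x-c_y)^2-\ell_c(x)]/h}\in[1,M].$$

Now $Z^p$ is at least the sum of the $p$th powers of its terms. Integrate this sum against $P_h^n$, where $P_h$ is any distribution on $[0,1]$, and apply (7) at times $n,n-1,\ldots,1$. The result is
$$\sup_{x^n}Z(x^n)\ge\exp\bigl(n\min_cF_h(c)\bigr),\qquad F_h(c)=\frac1p\ln E_{P_h}\bigl[e^{ps\xi_c}N_{h,c}^{-h}\bigr].$$
It remains to choose $h$ and $P_h$ so that $\min_cF_h(c)>\Lambda(s)$.

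*Choice of the source*

Let $F_0(c)=\ln E_Pe^{s\xi_c}$, and let $\mathcal O$ be the compact set on which $F_0$ attains its minimum $\Lambda(s)$. Lemma 3 in the Appendix gives two facts.

1. If $c\in\mathcal O$, then $P$-almost every $x$ has a unique nearest index in $c$.
2. There is a point $\theta\in[0,1]$ such that $s\xi_c(\theta)>\Lambda(s)$ for every $c\in\mathcal O$ for which $\xi_c$ is $P$-almost surely constant.

Let $P^c$ be the probability measure proportional to $e^{s\xi_c}P$, and define the continuous functions
$$I(c)=\mathrm{KL}(P^c\|P)\ge0,\qquad H(c)=e^{s\xi_c(\theta)-F_0(c)}-1\ge-1.$$
By the second fact, $I$ is positive on the compact set $\mathcal O\cap\{H\le0\}$. Hence there is a $\tau>0$ such that $I+\tau H>0$ throughout $\mathcal O$. For small $h$, take $P_h=(1-\tau h)P+\tau h\,\delta_\theta$.

Differentiation at $h=0$ gives, uniformly in $c$,
$$\frac1p\ln E_{P_h}e^{ps\xi_c}=F_0(c)+h\bigl(I(c)+\tau H(c)\bigr)+O(h^2).$$
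The probability measure proportional to $e^{ps\xi_c}P_h$ has density at most $e^{2ps}$ with respect to $P_h$. Jensen's inequality under this measure yields
$$F_h(c)\ge F_0(c)+h\Bigl(I(c)+\tau H(c)-e^{2ps}E_{P_h}\ln N_{h,c}\Bigr)-O(h^2).\tag{8}$$

Suppose that $F_h(c^h)\le\Lambda(s)$ for some codebooks $c^h$, along a sequence $h\to0$. Pass to a subsequence on which $c^h\to c$. The coefficient of $h$ in (8) is bounded, so $c\in\mathcal O$. By the first fact, $N_{h,c^h}(x)\to1$ for $P$-almost every $x$, and bounded convergence gives $E_{P_h}\ln N_{h,c^h}\to0$. Since $F_0(c^h)\ge\Lambda(s)$, inequality (8) shows that
$$F_h(c^h)\ge\Lambda(s)+h\bigl(I(c)+\tau H(c)\bigr)-o(h)>\Lambda(s)$$
for small $h$. This is a contradiction, so $\gamma=\min_cF_h(c)-\Lambda(s)$ is positive for all sufficiently small $h$. □

## Appendix

The device of adding one codepoint and deleting another, used in the first lemma, is familiar from quantization theory; see, e.g., [10].

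**Lemma 1** *For all $s>0$, $\Lambda(s)\le240M^{-3}\min\{s^2,s^{3/2}\}$.*

**Proof.** Fix a distribution $P$ and a mixture $v$. For a mixture $w$, put
$$Z_w(x)=\int e^{s\ell_c(x)}w(dc),\qquad m_w=E_P\bigl[Z_we^{-s\ell_v}\bigr],\qquad\frac{dP_w}{dP}=\frac{Z_we^{-s\ell_v}}{m_w}.$$
The Fan–Glicksberg theorem [11] states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. Since $E_{P_w}\ell_{w'}$ is jointly continuous and is affine in $w'$, the theorem applies to $w\mapsto\arg\min_{w'}E_{P_w}\ell_{w'}$. Thus there is a $w$ supported on codebooks that minimize $E_{P_w}\ell_c$. For this $w$,
$$\begin{aligned}\min_c\ln E_Pe^{s(\ell_c-\ell_v)}\le\ln m_w&=E_{P_w}[\ln Z_w-s\ell_v]-\mathrm{KL}(P_w\|P)\\&\le E_{P_w}[\ln Z_w-s\ell_w].\end{aligned}\tag{9}$$
Let $\rho(x)=\max_{c\in\operatorname{supp}w}\sqrt{\ell_c(x)}$. Hoeffding's lemma and the bound $Z_w\le e^{s\rho^2}$ give
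$$\ln Z_w-s\ell_w\le\min\{s^2\rho^4,s\rho^2\}.\tag{10}$$

We next show that some point of any $(M+1)$-point codebook can be deleted while raising the $P_w$-distortion by at most $4/M^3$. Write the points as $c_1\le\cdots\le c_{M+1}$, and put $c_0=0$, $c_{M+2}=1$, and $h_j=c_{j+1}-c_{j-1}$. If the $j$th cell has mass $\mu_j$, deleting $c_j$ costs at most $\mu_jh_j^2$. Since $\sum\mu_j=1$ and $\sum h_j\le2$, the arithmetic–geometric mean inequality gives $\min_j\mu_jh_j^2\le4/(M+1)^3$.

Now suppose that $\rho(x_0)\ge r$, where $0<r\le1$. Some optimal codebook has distance at least $r$ from $x_0$. Adding $x_0$ to it lowers the squared error by at least $r^2/2$ at every point within $r/4$ of $x_0$. After one deletion the result cannot be better than optimal, so
$$P_w\{|X-x_0|\le r/4\}\le\frac8{M^3r^2}.$$
Cover $[0,1]$ by at most $5/r$ intervals of length at most $r/4$, and apply this bound to each interval that meets $\{\rho\ge r\}$. We obtain
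$$P_w\{\rho\ge r\}\le\frac{40}{M^3r^3}.$$

For $s\le1$, it follows that $E_{P_w}[s^2\rho^4]\le160s^2/M^3$. For $s>1$,
$$E_{P_w}\min\{s^2\rho^4,s\rho^2\}\le\frac{40}{M^3}\Bigl(\int_0^{s^{-1/2}}4s^2\,dr+\int_{s^{-1/2}}^\infty\frac{2s}{r^2}\,dr\Bigr)=\frac{240s^{3/2}}{M^3}.$$
Together with (9) and (10), these bounds prove the lemma. □

The next construction adapts the pairs of atoms of Bartlett, Linder, and Lugosi [12] by using pairs of two different widths.

**Lemma 2** *For $M\ge2$ and every integer $1\le k\le\max\{1,\lfloor M/3\rfloor\}$, there are a finitely supported $P$, a mixture $w$, and a set $A$ satisfying (5) for every codebook $c$.*

**Proof.** Suppose first that $M\ge3$, and put $m=M-2k$, so that $m\ge M/3\ge k$. Divide $[0,1/2)$ into $k$ equal intervals and $[1/2,1]$ into $m$ equal intervals. In an interval of length $3d$, place a pair of atoms at the two trisection points, each of mass $2\lambda/d^2$. The total mass is one if
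$$\lambda=\frac1{144(k^3+m^3)}\ge\frac1{144M^3}.$$
Let $A=[0,1/2)$. Then $P(A)=k^3/(k^3+m^3)\le27k^3/M^3$.

Let $w$ give probability $1/2$ to each of two codebooks. The first contains both atoms of every left pair and the midpoint of every right pair. The second contains both atoms of $k$ of the right pairs and the midpoint of every other pair. Each has $M$ points. A pair represented by its midpoint contributes $\lambda$ to the distortion. Therefore $E_P\ell_w=m\lambda$, and each left pair contributes $\lambda/2$ to this sum.

Given $c$, let $n_j$ be the number of its codepoints in the $j$th interval, counted with multiplicity. Let $D_j$ be the contribution of the $j$th pair to $E_P\ell_c$. An atom represented from outside its interval contributes at least $2\lambda$, and two atoms of a pair that share a codepoint contribute at least $\lambda$. Thus $D_j\ge(2-n_j)\lambda$. Since $\sum_j(2-n_j)=m$,
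$$E_P\xi_c=\sum_j\bigl[D_j-(2-n_j)\lambda\bigr],\tag{11}$$
and every term is nonnegative.

A left pair contributes at least $|D_j-\lambda/2|$ to $E_P[|\xi_c|1_A]$. If $n_j\le1$, this is at least $\lambda/2$. If $n_j\ge2$, its term in (11) is at least $D_j$, and $D_j+|D_j-\lambda/2|\ge\lambda/2$. Summing over the $k$ left pairs proves (5).

If $M=2$, then $k=1$. Let $P$ be uniform on $A=\{0,1/2,1\}$, and let $w$ be uniform on the codebooks $(0,3/4)$ and $(1/4,1)$. The values of $\ell_w$ at the atoms are $1/32,1/16,1/32$, with sum $1/8$. Under any $c$, two adjacent atoms share a nearest codepoint, and by symmetry we may take them to be $1/2$ and $1$. Their squared errors sum to at least $1/8$. Hence $E_P\xi_c\ge\ell_c(0)/3$, while $E_P|\xi_c|\ge|\ell_c(0)-1/32|/3$. The sum of the two is at least $1/96$, and (5) follows. □

The first part of the last lemma is the zero-probability boundary condition for optimal quantizers [13], here for an exponential loss.

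**Lemma 3** *Let $M\ge2$ and $s>0$, let $(P,w)$ attain the maximum in (1), and let $\mathcal O$ be the set of codebooks minimizing $E_Pe^{s\xi_c}$.*

*(i) If $c\in\mathcal O$, then $P$-almost every $x$ has a unique nearest index in $c$.*

*(ii) There is a $\theta\in[0,1]$ such that $s\xi_c(\theta)>\Lambda(s)$ for every $c\in\mathcal O$ for which $\xi_c$ is $P$-almost surely constant.*

**Proof.** By Theorem 2(a), $\Lambda(s)>0$. The support of $P$ therefore has more than $M$ points, since a codebook containing it would have $\xi_c\le0$ almost surely.

Let $c\in\mathcal O$, and let $W_j$ be the set of points whose unique nearest index is $j$. If $P(W_j)=0$, moving $c_j$ to a support point outside the codebook strictly lowers $E_Pe^{s\xi_c}$. So every $W_j$ has positive mass. In particular the codepoints are distinct, and we label them so that $c_1<\cdots<c_M$.

Ties can now occur only at midpoints of neighboring codepoints. Assign each midpoint to either neighbor. With this partition fixed, the objective is a smooth function of the codepoints. It is minimized at $c$ over all of $\mathbb R^M$, because clipping codepoints to $[0,1]$ and passing to nearest neighbors can only lower it. Thus
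$$\int_{\text{cell }j}(x-c_j)\,e^{s\xi_c(x)}P(dx)=0,\qquad j=1,\ldots,M.\tag{12}$$
If a midpoint had positive mass, reassigning it would change one of these integrals. This proves (i).

For (ii), call $c\in\mathcal O$ *flat* if $\xi_c$ is almost surely constant. If there is no flat codebook, any $\theta$ will do. For a flat $c$, continuity gives $\xi_c=\delta:=\Lambda(s)/s>0$ on the support of $P$. No codepoint lies in the support, since $\xi_c(c_j)\le0$. By (12), each $W_j$ therefore contains support points on both sides of $c_j$.

All flat codebooks have the same $c_1$ and $c_2$. Indeed, if $x_0$ is the smallest support point, then $c_1=x_0+\sqrt{\ell_w(x_0)+\delta}$. Suppose that two flat codebooks had $c_2<c_2'$. A support point $x$ with $(c_1+c_2)/2<x<c_2$ would then satisfy $\ell_c(x)<\ell_{c'}(x)$, although both equal $\ell_w(x)+\delta$.

Set $\theta=(c_1+c_2)/2$. On $[0,\theta]$ the function $\ell_c(x)-x^2$ is affine. The function $\ell_w(x)-x^2$ is concave, being an average of minima of affine functions. So $\xi_c$ is convex on $[0,\theta]$. We have $\xi_c(c_1)\le0$, and $\xi_c(x)=\delta>0$ at a support point $x\in(c_1,\theta)$. Convexity gives $\xi_c(\theta)>\delta$. □
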